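\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\Large\bf Overshoot of the edge density for the two-dimensional one-component plasma, and its onset at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\bf Abstract\end{center}
\noindent
{\small Can, Forrester, T\'ellez and Wiegmann predicted that the density of the two-dimensional one-component plasma rises above its bulk value near the edge whenever the inverse temperature $\beta$ exceeds $2$. For the plasma in a harmonic potential we prove this in two ranges: $2<\beta<\beta_0$, for some non-explicit $\beta_0>2$, and $\beta>\pi$. In both, the excess is bounded below independently of the number $N$ of particles, for $N$ large, and occurs within a bounded distance of the edge. The second range contains the $\beta=4$ plasma associated with self dual random matrices, and all the fractional Laughlin states. For $\beta\le 2$ we show that there is no overshoot for any $N$, so the effect sets in exactly at the Ginibre value. As $\beta\downarrow2$ its height, in the limit $N\to\infty$, is asymptotic to $3^{1/4}\sqrt{2/\pi}\,(\beta-2)^{3/2}/\log^2(\beta-2)$. The range $\beta_0\le\beta\le\pi$ is left open.}

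\section{Introduction}

The eigenvalue probability density function (PDF) of an $N\times N$ complex Ginibre matrix \cite{Gi65} is the case $\beta=2$ of the PDF proportional to
\begin{equation}\label{pdf}
\prod_{l=1}^N e^{-\beta|z_l|^2/2}\prod_{1\le j<k\le N}|z_k-z_j|^\beta,\qquad z_l\in\mathbb C .
\end{equation}
For general $\beta>0$ this is the Boltzmann factor of the one-component plasma with background density $1/\pi$. For $\beta=2m$ it is also the squared modulus of Laughlin's wave function at filling fraction $1/m$ \cite{La83}. To leading order the particles fill the disk $|z|<\sqrt N$ uniformly. We write $dA=d^2z/\pi$ and let $\rho=\rho_{N,\beta}$ be the one-point density with respect to $dA$, so that the bulk value is $1$. At $\beta=2$,
\begin{equation}\label{gin}
\rho_{N,2}(z)=1-q(z),\qquad q(z)=e^{-|z|^2}\sum_{m\ge N}\frac{|z|^{2m}}{m!},\qquad
\lim_{N\to\infty}q(\sqrt N-y)=\tfrac12\operatorname{erfc}(\sqrt2\,y).
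\end{equation}
Thus the Ginibre density never exceeds its bulk value.

At larger $\beta$, simulations show a peak just inside the edge \cite{DMF96,CSA21}. Forrester \cite[\S4]{Fo16} uses this overshoot as one of the features linking self dual non-Hermitian random matrices to the plasma at $\beta=4$. He recalls there the prediction of \cite{CFTW14} that the plasma has an overshoot as soon as $\beta$ passes $2$, and two arguments in its support. The first is the calculation of the density to first order in $\beta-2$ \cite{TF99,CFTW15}. The remainder in that calculation is not estimated uniformly in $N$, and this matters because the overshoot turns out to be $o(\beta-2)$. The second applies for $\beta\ge4$ and rests on the dipole sum rule \cite{ZW06,Wi12}, \cite[\S3]{Fo16}
\begin{equation}\label{dip}
\int_{-\infty}^\infty y\,\big(\rho^{\rm e}(y)-\chi_{y>0}\big)\,dy=-\frac1{2\beta}\Big(1-\frac\beta4\Big)
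\end{equation}
for the edge profile $\rho^{\rm e}(y)=\lim\rho(\sqrt N-y)$. It assumes that the dipole moment, which is known exactly for the droplet as a whole, is carried by a layer of bounded width.

The rigorous results in the literature are mostly upper bounds. The density is bounded uniformly in $N$, is Lipschitz, and decays quickly outside the disk \cite{Am21,AT24,Th25}. Its averages over suitable mesoscopic regions are at most $1+o(1)$ \cite{LRY19}. The fluctuation theorems of \cite{LS18,BBNY19} and the local laws of \cite{AS21} do not resolve the edge layer, and its description is listed as an open problem in \cite[\S1.3]{Th25}. We know of no published proof, for any $\beta$, of an overshoot which persists as $N\to\infty$. Our results are as follows.

\begin{theorem}\label{T1}
{\rm (i)} If $0<\beta\le2$ then $\rho_{N,\beta}(z)\le1$ for all $N$ and $z$.

{\rm (ii)} There is $\beta_0>2$ with the following property. If $2<\beta<\beta_0$ or $\beta>\pi$, there are $\delta,L>0$, depending only on $\beta$, such that for all sufficiently large $N$
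$$
\max_{||z|-\sqrt N|\le L}\rho_{N,\beta}(z)\ge1+\delta .
$$
For $2<\beta<\beta_0$ this holds for every $N\ge1$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\Omega_N(\beta)=\max_z\rho_{N,\beta}(z)-1$. As $\ep\downarrow0$, both $\liminf_{N\to\infty}\Omega_N(2+\ep)$ and $\limsup_{N\to\infty}\Omega_N(2+\ep)$ equal
$$
\Big(3^{1/4}\sqrt{\frac2\pi}+o(1)\Big)\frac{\ep^{3/2}}{\log^2\ep}.
$$
\end{theorem}

The proof locates the peak at depth $(1+o(1))(\frac34\log\frac1\ep)^{1/2}$, so the overshoot enters from the bulk as $\beta$ increases through $2$. Theorem \ref{T1} falls short of the full prediction, since our methods do not reach $\beta_0\le\beta\le\pi$. We neither assume nor prove that the edge profile converges along the full sequence $N\to\infty$.

In Section \ref{S2} we average the Lagrange interpolation formula over (\ref{pdf}). This gives exact identities relating the plasma to the Ginibre kernel, and bounds on the electrostatic potential which hold up to a bounded distance from the edge. The use of Lagrange polynomials for $\beta$-ensembles goes back to \cite{CMMO18,Am18,Am21}, where their moduli are estimated; here we also keep their phases. In Section \ref{S3} the identities give an expansion about $\beta=2$ with remainder uniform in $N$, from which Theorem \ref{T2} and the first range of Theorem \ref{T1}(ii) follow. In Section \ref{S4} we show that a profile without overshoot would have to satisfy (\ref{dip}), and that this is impossible for $\beta>\pi$. Section \ref{S5} proves Theorem \ref{T1}(i) by a maximum principle in $\beta$.

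\section{Interpolation identities and consequences for the potential}\label{S2}

In Sections \ref{S2}--\ref{S4} we take $\beta\ge2$. Positive constants $C,c$ never depend on $N$, and are uniform for $2\le\beta\le3$. The disk with centre $x$ and radius $r$ is denoted $D(x,r)$.

\subsection{Reproducing formulas}

Let $\F$ be the space of functions $g(z)=p(z)e^{-|z|^2/2}$ with $p$ entire and $\|g\|_1=\int|g|\,dA<\infty$. Let $\F_N$ be the subspace in which $p$ is a polynomial of degree less than $N$. Put
$$
k(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2},\qquad
K(z,w)=e^{-|z|^2/2-|w|^2/2}\sum_{m<N}\frac{(z\bar w)^m}{m!},\qquad Q=k-K,
$$
so that $|k(z,w)|=e^{-|z-w|^2/2}$ and $Q(z,z)=q(z)$. For $g\in\F$ one has
\begin{equation}\label{rep}
g(z)=\int k(z,w)g(w)\,dA(w),\qquad\text{and hence}\quad\sup|g|\le\|g\|_1 .
\end{equation}
For each $x$, the function $|g(z)|e^{|z-x|^2/2}$ is the modulus of an entire function. Jensen's formula therefore applies to it, and Cauchy's estimate bounds both the value and the slope of $|g|$ at $x$ by $C\int_{D(x,1)}|g|\,dA$.

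For configurations $X=(z_1,\dots,z_N)$ and $Y=(y_1,\dots,y_{N-1})$ set
$$
F(z)=e^{-|z|^2/2}\prod_{j=1}^N(z-z_j),\qquad f(z)=f_Y(z)=e^{-|z|^2/2}\prod_{j=1}^{N-1}(z-y_j),\qquad f^*=\bar f\,|f|^{\beta-2}.
$$
Let $\E$ be the average with respect to (\ref{pdf}). Let $\langle\cdot\rangle$ be the integral over $Y$ against the Boltzmann factor for $N-1$ particles, normalised so that
\begin{equation}\label{camp}
\E\sum_{j=1}^N\Psi(z_j,X\setminus z_j)=\int\big\langle\Psi(v,Y)\,|f(v)|^\beta\big\rangle\,dA(v).
\end{equation}
In particular $\rho(z)=\langle|f(z)|^\beta\rangle$. With $M=\max\rho$, H\"older's inequality gives
\begin{equation}\label{hold}
\langle|f(z)f^*(v)|\rangle\le\rho(z)^{1/\beta}\rho(v)^{1-1/\beta}\le M .
\end{equation}
We define $G(z,v)=\langle f(z)f^*(v)\rangle$, so that $G(z,z)=\rho(z)$.

The Lagrange interpolation formula with nodes $X$ reads
\begin{equation}\label{lag}
g(z)=\sum_{j=1}^Ng(z_j)\ell_j(z),\qquad\ell_j(z)=\frac{f_{X\setminus z_j}(z)}{f_{X\setminus z_j}(z_j)},\qquad g\in\F_N .
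\end{equation}
Averaging by means of (\ref{camp}) shows that $\int G(z,v)g(v)\,dA(v)=g(z)$ for $g\in\F_N$. Suppose instead that $g(v)=v^me^{-|v|^2/2}$ with $m\ge N$. The same integral is then an element of $\F_N$ which, by rotation invariance, is multiplied by $e^{im\theta}$ under $z\mapsto e^{i\theta}z$. It therefore vanishes. Summing the series for $k$ we obtain
\begin{equation}\label{GK}
\int G(z,v)k(v,x)\,dA(v)=K(z,x).
\end{equation}
Note that the RHS does not depend on $\beta$.

\subsection{Bounds uniform in $N$}

The first lemma is known \cite{Th25,AT24}. We include a short proof.

\begin{lemma}\label{L1}
We have $M\le C$ and $|\nabla\rho|\le C$.
\end{lemma}

\begin{proof}
Cauchy's estimate and (\ref{hold}) give $|\nabla\rho|\le CM$. If $\rho(x)=M$, there is thus $r\in[c,\frac14]$ with $\rho\ge M/2$ on $D=D(x,r)$. The number $n$ of particles in $D$ then has $\E n\ge Mr^2/2$. If $z_j\in D$, then $\ell_j(z_j)=1$ and $\ell_j$ has at least $n-1$ zeros in $D(z_j,\frac12)$. By Jensen's formula the mean of $\log|\ell_j|$ on each circle about $z_j$ with radius in $[1,2]$ is at least $(n-1)\log2-2$. Hence $\int_{D(x,3)}|\ell_j|^\beta dA\ge cn$. Summing over $z_j\in D$ and using (\ref{camp}) gives $c\,\E n^2\le r^2\int_{D(x,3)}\rho\,dA\le9r^2M$. Therefore $M\le C$.
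\end{proof}

For $|x|<\sqrt N$ define the effective depth $\eta=\eta(x)>0$ by
$$
2\eta^2=|x|^2-N-N\log(|x|^2/N),\qquad\eta(0)=\infty .
$$
The inequality $1/t-t+2\log t\ge0$ for $0<t\le1$ gives
\begin{equation}\label{eta}
\frac{d\eta}{d|x|}\le-1,\qquad\text{and so}\quad\eta(x)\ge\sqrt N-|x| .
\end{equation}
The function $K(\cdot,x)$ decays only slowly along the edge. We therefore approximate $k(\cdot,x)$ using a softer truncation, of de la Vall\'ee Poussin type.

\begin{lemma}\label{L2}
For $|x|<\sqrt N$ there is $g_x\in\F_N$ with $\|k(\cdot,x)-g_x\|_1\le4e^{-\eta(x)^2}$.
\end{lemma}

\begin{proof}
The case $x=0$ is trivial. Otherwise let $\sigma=\frac12\log(N/|x|^2)$ and
$$
\psi(t)=\min\big(1,(1+t)_+\big)=\frac1{2\pi}\int_{-\infty}^\infty e^{pt}\,\frac{e^p-1}{p^2}\,d\xi,\qquad p=1+i\xi .
$$
Multiply the $m$-th term of the series for $k(v,x)$ by $1-\psi(\sigma(m-N))$. This defines $g_x\in\F_N$, and
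$$
k(v,x)-g_x(v)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^p-1}{p^2}\exp\Big(-p\sigma N+v\bar xe^{p\sigma}-\tfrac12|v|^2-\tfrac12|x|^2\Big)\,d\xi .
$$
The exponential has $L^1(dA(v))$ norm $2\exp(-\sigma N+N/2-|x|^2/2)=2e^{-\eta^2}$. So the norm of the integral is at most $(e+1)e^{-\eta^2}$.
\end{proof}

\begin{lemma}\label{L3}
If $\eta(x)\ge2$ then $\E\,|F(z)/F(x)|\le C(1+|z-x|)$ for all $z\in\mathbb C$.
\end{lemma}

\begin{proof}
By Lemma \ref{L2} and (\ref{rep}), $|g_x(x)|\ge\frac12$ and $\sup|g_x|\le\|g_x\|_1\le3$. From (\ref{lag}),
$$
g_x(x)\frac{F(z)}{F(x)}=\sum_jg_x(z_j)\,\ell_j(z)\,\frac{z-z_j}{x-z_j}.
$$
By (\ref{camp}) and (\ref{hold}), the mean modulus of the RHS is at most $M\int|g_x(v)|(1+|z-x|/|x-v|)\,dA(v)$.
\end{proof}

\section{The onset of the overshoot at $\beta=2$}\label{S3}

\subsection{An expansion with uniform remainder}

Let $\beta=2+\ep$ with $0<\ep\le1$. By (\ref{rep}), $\rho(x)=\int k(x,w)\langle f(w)f^*(x)\rangle\,dA(w)$. Subtracting the complex conjugate of (\ref{GK}) with $z=x$ gives the exact formula
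\begin{equation}\label{exact}
\rho(x)-1+q(x)=\int k(x,w)\Big\langle f(w)\overline{f(x)}\,\big(|f(x)|^\ep-|f(w)|^\ep\big)\Big\rangle\,dA(w).
\end{equation}
Since $ab|a^\ep-b^\ep|\le\ep\max(a,b)^\beta$ for $a,b\ge0$, an immediate consequence is
\begin{equation}\label{zero}
|\rho(x)-1+q(x)|\le C\ep\qquad\text{for all $x$ and $N$.}
\end{equation}
To state the next order, let $E_1(t)=\int_t^\infty e^{-s}ds/s$ and
\begin{equation}\label{A}
A(x)=\frac12\int\Big(E_1(t)\,q(u)+\frac{e^{-t}}t\big(q(u)-e^{-t}q(x)\big)\Big)\,dA(u),\qquad t=|u-x|^2 .
\end{equation}

\begin{proposition}\label{P1}
Uniformly in $N\ge1$, $0<\ep\le1$ and $x$ with $\eta=\eta(x)\ge2$,
\begin{equation}\label{first}
\rho(x)=1-q(x)+\ep A(x)+O\big(\ep^2+\ep e^{-\eta^2}\big).
\end{equation}
Moreover
\begin{equation}\label{Ab}
\frac12\int E_1(|u-x|^2)\,q(u)\,dA(u)\le A(x)\le2\int e^{-|u-x|^2}q(u)\,dA(u).
\end{equation}
\end{proposition}

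As a check, for $N=1,2$ one has $\rho(0)=\beta/2$ and $\rho(0)=\beta2^{-\beta/2}$ respectively, while (\ref{A}) gives $A(0)=\frac12$ and $A(0)=\frac12(1-\log2)$.

For the proof fix $x$. We write $O^*(a)$ for a function of $w$, or of $w$ and $v$, which is bounded by $a$ times a fixed polynomial in the distances of these points from $x$. Put
$$
\Lambda(w)=\log\Big|\frac{f(w)}{f(x)}\Big|,\qquad h(w)=|f(x)|\,\omega\Big(\Big|\frac{f(w)}{f(x)}\Big|\Big),\qquad\omega(t)=1+t+t\log_+^2t .
$$
Then $|f(x)|\le h(w)$, and $|f(w)||\Lambda(w)|^j\le Ch(w)$ for $j=0,1,2$.

\begin{lemma}\label{L4}
We have $\langle h(w)^\beta\rangle=O^*(1)$.
\end{lemma}

\begin{proof}
The function $\omega$ is increasing and convex, and $\omega(2t)\le C\omega(t)$. Cauchy's estimate therefore gives $h(w)^\beta\le C\int_{D(w,1)}h^\beta dA$. By Lemma \ref{L1} and (\ref{camp}), it suffices to show that for $r\ge1$
\begin{equation}\label{suff}
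\E\sum_{z_j\in D(x,r)}\log_+^{2\beta}\frac1{|\ell_j(x)|}\le Cr^C .
\end{equation}
Let $S=\int_{D(x,4r)}|F(z)/F(x)|\,dA(z)$. Lemma \ref{L3} gives $\E S\le Cr^3$. For $z_j\in D(x,r)$, the number $|f_{X\setminus z_j}(z_j)|$ is the slope of $|F|$ at $z_j$, so Cauchy's estimate gives $1/|\ell_j(x)|\le CrS$. Jensen's formula, averaged over circles about $x$ with radii in $[3r,4r]$, shows that the number of terms in (\ref{suff}) is at most $8r^2+\log_+S$. These three bounds imply (\ref{suff}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
For $a,b>0$ and $l=\log(b/a)$,
$$
|b^\ep-a^\ep|\le\ep|l|\max(a,b)^\ep,\qquad|b^\ep-a^\ep-\ep la^\ep|\le\ep^2l^2\max(a,b)^\ep .
$$
The second inequality, with Lemma \ref{L4}, turns (\ref{exact}) into
\begin{equation}\label{s1}
\rho(x)-1+q(x)=-\ep\int k(x,w)T(w)\,dA(w)+O(\ep^2),\qquad T(w)=\langle f(w)\Lambda(w)f^*(x)\rangle .
\end{equation}
The first gives
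\begin{equation}\label{swap}
\big|f^*(v)-\overline{f(v)}\,|f(x)|^\ep\big|\le C\ep\,h(v)^{\beta-1}.
\end{equation}
By (\ref{rep}), the function $\bar f\,|f(x)|^\ep$ is reproduced at $v$ by integration against $k(\cdot,v)$. Using (\ref{swap}), H\"older's inequality and Lemma \ref{L4} to pass between this function and $f^*$, we find
\begin{align}
T(w)&=\int k(v,x)\langle f(w)\Lambda(w)f^*(v)\rangle\,dA(v)+O^*(\ep),\label{s2}\\
G(w,v)&=\int G(w,u)k(u,v)\,dA(u)+O^*(\ep)=K(w,v)+O^*(\ep),\label{s3}
\end{align}
where the last equality is (\ref{GK}).

Next we interpolate a second time. Let $U(w)=\E\log|F(w)|$, so that $\Delta U=2(\rho-1)$, and let $\lambda(w,v)=\log|(w-v)/(x-v)|$. When $X=Y\cup\{v\}$ we have $\log|F(w)/F(x)|=\Lambda(w)+\lambda(w,v)$. Multiplying (\ref{lag}) at $z=w$ by this quantity and averaging gives, for $g\in\F_N$,
\begin{equation}\label{s4}
\int g(v)\langle f(w)\Lambda(w)f^*(v)\rangle\,dA(v)=g(w)\big(U(w)-U(x)\big)-\int g(v)\lambda(w,v)G(w,v)\,dA(v).
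\end{equation}

For any $g\in\F$, each of the three terms in (\ref{s4}) has modulus with integral $O(\|g\|_1)$ against $|k(x,w)|\,dA(w)$. For the first term this follows from H\"older's inequality and Lemmas \ref{L1} and \ref{L4}. For the third it follows from $|G|\le M$, (\ref{rep}) and
$$
|\lambda(w,v)|\le\log(1+|w-x|)+\log_+\frac1{|w-v|}+\log_+\frac1{|x-v|}.
$$
For the second, Lemma \ref{L3} gives $U(w)-U(x)\le C+\log(1+|w-x|)$, while the subharmonicity of $U(w)+|w-x|^2/2$ gives $\int|k(x,w)|(U(w)-U(x))\,dA(w)\ge-C$.

By Lemma \ref{L2} we may therefore use (\ref{s4}) with $g=k(\cdot,x)$, at a cost $O(e^{-\eta^2})$ after integration over $w$. Together with (\ref{s2}) and (\ref{s3}) this gives
\begin{equation}\label{s5}
\int k(x,w)T(w)\,dA(w)=\int e^{-|w-x|^2}\big(U(w)-U(x)\big)\,dA(w)-I+O\big(\ep+e^{-\eta^2}\big),
\end{equation}
where
$$
I=\iint k(x,w)K(w,v)k(v,x)\,\lambda(w,v)\,dA(w)\,dA(v).
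$$

It remains to evaluate the two integrals. By Newton's theorem the mean of $U-U(x)$ on the circle $|w-x|=r$ is $\int\log_+(r/|u-x|)(\rho(u)-1)\,dA(u)$. Hence, by (\ref{zero}), the first integral on the RHS of (\ref{s5}) equals
\begin{equation}\label{s6}
\frac12\int E_1(|u-x|^2)(\rho(u)-1)\,dA(u)=-\frac12\int E_1(|u-x|^2)\,q(u)\,dA(u)+O(\ep).
\end{equation}
For $I$ we use the orthonormal functions $e_n(z)=(z-x)^nk(z,x)/\sqrt{n!}$, for which $k(w,v)=\sum_ne_n(w)\overline{e_n(v)}$. Write $Q(w,v)=\sum_{n,m}Q_{nm}e_n(w)\overline{e_m(v)}$. As $Q$ is an orthogonal projection, $|Q_{nm}|\le1$ and $Q_{nn}\ge0$. Also $Q_{00}=q(x)$. Since $\lambda$ is unchanged by a joint rotation of $w$ and $v$ about $x$, only the diagonal terms contribute:
$$
I=\sum_{n\ge0}(1-Q_{nn})I_n,\qquad I_n=\iint\frac{(w\bar v)^n}{n!}e^{-|w|^2-|v|^2}\log\Big|\frac{w-v}v\Big|\,dA(w)\,dA(v).
$$
Clearly $I_0=\frac12\log2$. For $n\ge1$ the Fourier series of the logarithm gives
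$$
I_n=-\frac1{2n}\int_0^\infty\!\!\int_0^\infty\frac{\min(s,t)^n}{n!}e^{-s-t}\,ds\,dt=-\frac{2^{-n}}{2n}.
$$
Thus $\sum_nI_n=0$, and
\begin{equation}\label{s7}
I=\sum_{n\ge1}\frac{2^{-n}}{2n}Q_{nn}-\frac{\log2}2\,q(x).
\end{equation}

The mean of $q$ on the circle $|u-x|^2=t$ is $\sum_nQ_{nn}t^ne^{-t}/n!$. It follows that the sum in (\ref{s7}) is the contribution to (\ref{A}) of the second term of the integrand. The Chernoff bound for the Poisson distribution gives $q(x)\le e^{-2\eta^2}$. So (\ref{s1}) and (\ref{s5})--(\ref{s7}) prove (\ref{first}).

The lower bound in (\ref{Ab}) holds because $Q_{nn}\ge0$. For the upper bound, the coefficient of $Q_{00}$ in $A(x)$ is $\frac12\log2$, and $E_1(t)\le e^{-t}/t$ shows that the coefficient of $Q_{nn}$ is at most $2^{-n}$ for $n\ge1$. The RHS of (\ref{Ab}) equals $\sum_n2^{-n}Q_{nn}$.
\end{proof}

\subsection{Overshoot for every $N$}

We can now prove Theorem \ref{T1}(ii) for $\beta$ near $2$. In the formula $q(x)=\int_0^{|x|^2}t^{N-1}e^{-t}dt/\Gamma(N)$, take $\eta(\sqrt t)$ as the integration variable. The inequality $\eta(\sqrt t)\ge(N-t)/(2\sqrt N)$ and Stirling's formula give
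$$
q(x)\ge c\int_{\eta(x)}^\infty e^{-2s^2}ds .
$$
Let $x>0$ and $\eta=\eta(x)\ge3$, and consider $u=x+\frac23\eta+s+is'$ with $s,s'\in[0,1]$. Since $q$ increases with $|u|$, the last bound and (\ref{eta}) give $q(u)\ge c\,\eta^{-1}e^{-2(\eta/3-s)^2}$. Also $E_1(|u-x|^2)\ge c\,\eta^{-2}e^{-(2\eta/3+s)^2}$. The two exponents add up to $-\frac23\eta^2-3s^2$, so (\ref{Ab}) gives $A(x)\ge c\,\eta^{-3}e^{-2\eta^2/3}$.

For every $N$ there is $x\in(0,\sqrt N)$ with $e^{-\eta(x)^2}=\ep^{4/5}$. At this point (\ref{first}) gives
$$
\rho(x)-1\ge c\,\ep^{23/15}\log^{-3/2}(1/\ep)-\ep^{8/5}-C\ep^{9/5}.
$$
The RHS is independent of $N$, and is positive for all small $\ep>0$. By (\ref{eta}) the point $x$ is within $(\frac45\log\frac1\ep)^{1/2}$ of the edge. This is the assertion.

\subsection{The height of the peak}

We turn to Theorem \ref{T2}. Take $\ep$ small, and write $y=\sqrt N-|x|$ and $y_\ep=(2\log\frac1\ep)^{1/2}$. For $y\le2$ and $N$ large we have $q\ge c$, so $\rho<1$ by (\ref{zero}). For $y\ge y_\ep$ we have $q(u)\le e^{-2(y_\ep-|u-x|)_+^2}$. Then (\ref{Ab}) gives $A(x)\le Cy_\ep e^{-2y_\ep^2/3}=O(\ep)$, and so $\rho\le1+O(\ep^2)$.

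In the remaining range $2\le y\le y_\ep$ let $N\to\infty$. Put $q_\infty(y)=\frac12\operatorname{erfc}(\sqrt2y)$. The functions $q$ are uniformly bounded and Lipschitz. So by (\ref{gin}), $A(x)$ converges uniformly in this range to the function $A_\infty(y)$ obtained from (\ref{A}) on replacing $q(x+u)$ by $q_\infty(y-\re u)$. Thus, for $N$ large in terms of $\ep$,
\begin{equation}\label{lim}
\rho(x)-1=\ep A_\infty(y)-q_\infty(y)+O\big(\ep^2+\ep e^{-y^2}\big).
\end{equation}
Here $A_\infty$ plays the role of the first order correction calculated in \cite{CFTW15}.

As $y\to\infty$, the integral for $A_\infty$ is dominated by $u=\frac23y+O(1)$, where $\frac12(E_1(t)+e^{-t}/t)\sim\frac9{4y^2}e^{-t}$. Moreover $\int e^{-|u|^2}q_\infty(y-\re u)\,dA(u)$ is the probability that a centred Gaussian of variance $\frac34$ exceeds $y$. Hence
$$
A_\infty(y)\sim\frac{9\sqrt3}{8\sqrt{2\pi}}\,\frac{e^{-2y^2/3}}{y^3},\qquad q_\infty(y)\sim\frac{e^{-2y^2}}{2\sqrt{2\pi}\,y}.
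$$
Fix $\alpha>0$ and let $\ep$ be small. The RHS of (\ref{lim}) is negative for $y^2\le(\frac34-\alpha)\log\frac1\ep$, and is at most $C\ep^{3/2+2\alpha/3}+C\ep^2$ for $y^2\ge(\frac34+\alpha)\log\frac1\ep$. So only $y^2\sim\frac34\log\frac1\ep$ matters. There, with $s=e^{-2y^2/3}$ and $b=9\sqrt3/(4y^2)$,
$$
\rho(x)-1=\frac{(1+o(1))\,\ep bs-(1+o(1))\,s^3}{2\sqrt{2\pi}\,y}+O(\ep^2).
$$
The maximum occurs at $s^2\sim\ep b/3$ and is asymptotic to $3^{9/4}\ep^{3/2}/(8\sqrt{2\pi}\,y^4)$. Substituting $y^4\sim\frac9{16}\log^2\ep$ proves Theorem \ref{T2}.

\section{The dipole sum rule and the overshoot for $\beta>\pi$}\label{S4}

In this section $\beta\ge2$ is fixed. Let $\phi=\log|F|$ and $J=2\partial\phi=\sum_j(z-z_j)^{-1}-\bar z$. The mean $\tau=\E J^2$, understood as a principal value distribution, represents the traceless part of the electrostatic stress. We first express $\tau$ in terms of the density, and then show that its averages vanish away from the edge.

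\subsection{Force balance}

The following is a form of the Ward identity \cite{ZW06}. With $b_j=\sum_{i\ne j}(z_j-z_i)^{-1}-\bar z_j$,
$$
J^2=\sum_j\Big(\frac1{(z-z_j)^2}+\frac{2b_j}{z-z_j}-2\,\frac{\bar z-\bar z_j}{z-z_j}\Big)+\bar z^2 .
$$
Differentiating $\rho=\langle|f|^\beta\rangle$ shows that $\E\sum_jb_j\delta_{z_j}=\frac2\beta\,\partial\rho\,dA$. Therefore
$$
\tau(z)=\Big(\frac4\beta-1\Big)\,\partial\!\int\frac{\rho(w)}{z-w}\,dA(w)-2\int\frac{\bar z-\bar w}{z-w}\,\rho(w)\,dA(w)+\bar z^2 .
$$
For the moment regard $\rho$ as a function of $s=|z|^2$. Angular integration gives
$$
\int\frac{\rho(w)}{z-w}\,dA(w)=\frac1z\int_0^s\rho(t)\,dt,\qquad\int\frac{\bar w\rho(w)}{z-w}\,dA(w)=\frac1{z^2}\int_0^st\rho(t)\,dt .
$$
We also have $\int_0^\infty\rho\,dt=N$ and, by scaling the variables in (\ref{pdf}), $\int_0^\infty t\rho\,dt=N(N-1)/2+2N/\beta$. Substituting, we obtain
\begin{equation}\label{tau}
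z^2\tau(z)=\Big(\frac4\beta-1\Big)\Big(s\rho(s)+\int_s^\infty\rho(t)\,dt\Big)+(s-N)^2-2\int_s^\infty(t-s)\rho(t)\,dt .
\end{equation}

\subsection{Isotropy of the stress}

Fix a smooth $\theta_1\ge0$ supported in the unit disk, with $\int\theta_1dA=1$.

\begin{proposition}\label{P2}
Let $\theta(z)=\theta_1((z-x)/L)$. As $L\to\infty$ we have $L^{-2}\int\theta\tau\,dA\to0$, uniformly in $N$ and in $x$ with $|x|\le\sqrt N-4L$.
\end{proposition}

Estimates of this anisotropy are central to \cite{LS18,BBNY19}. What is needed here is that $L$ be independent of $N$. Our argument shows that an anisotropic state could lower its energy by rotating a disk and then deforming slightly.

\begin{proof}
\emph{Localisation.} Let $L\ge5$, and let $\chi$ be a smooth cut-off on scale $L$, equal to $1$ on $D(x,2L)$ and supported in $D(x,3L)$. Put $\phi_0=\chi\,(\phi-\phi(x))$ and $\nu=\frac1{2\pi}\Delta\phi_0$. Then $\nu$ is a signed measure of total mass zero, with logarithmic potential $\phi_0$, and on $D(x,2L)$ it equals $\sum_j\delta_{z_j}-dA$.

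By Lemma \ref{L3} and (\ref{eta}), $\E e^{|\phi(z)-\phi(x)|}\le CL$ for $z\in D(x,3L+3)$. Since $\phi+|z-a|^2/2$ is subharmonic, the mass of $|\Delta\phi|$ and the integral of $|\nabla\phi|$ over $D(a,1)$ are both at most $C+C\int_{D(a,3)}|\phi-\phi(x)|\,dA$. Hence for all $a$
\begin{equation}\label{ap}
\E\,\phi_0(a)^2\le C\log^2L,\qquad\E\,\big(|\nu|(D(a,1))\big)^2\le C\log^2L .
\end{equation}

For a bounded kernel $\kappa$ define
$$
[\kappa]=L^{-2}\,\E\iint_{z\ne w}\kappa(z,w)\,\nu(dz)\,\nu(dw).
$$
Write $u=z-w$, $R=L^{2/3}$ and $r=L^{1/10}$. Call $\kappa$ \emph{negligible} if, for $z\ne w$ in $D(x,3L)$,
$$
|\nabla^j\kappa|\le C\min(|u|,R)^{-j}\quad(0\le j\le4),\qquad\text{and}\qquad|\kappa|\le CL^{-1/3}\ \text{ when }|u|\le2r .
$$
We claim that then $[\kappa]=o(1)$. Split $\kappa$ smoothly into parts supported in $|u|\le2r$ and in $|u|\ge r$. By (\ref{ap}) the first part contributes $O(L^{-1/3}r^2\log^2L)$. In the second, integrate by parts so that both Laplacians act on the kernel. By (\ref{ap}) this part contributes $O((r^{-2}+L^2R^{-4})\log^2L)$. Both bounds tend to zero.

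\emph{The stress in terms of $\nu$.} On the support of $\theta$ we have $J(\zeta)=\int(\zeta-z)^{-1}\nu(dz)$. Let $V(z)=\int\theta(\zeta)(\zeta-z)^{-1}dA(\zeta)$, so that $\bar\partial V=-\theta$ and $|\nabla^jV|\le C_jL^{1-j}$. Partial fractions give
$$
{\rm p.v.}\!\int\theta J^2dA=\iint_{z\ne w}\frac{V(z)-V(w)}{u}\,\nu(dz)\nu(dw)+\sum_z\nu(\{z\})^2\,\partial V(z).
$$
Because $\nu(\mathbb C)=0$, the last sum equals $-\iint_{z\ne w}\partial V(z)\,\nu(dz)\nu(dw)$. By Taylor's theorem the kernel $(V(z)-V(w))/u-\partial V(z)+\theta(z)\bar u/u$ is negligible. Consequently
\begin{equation}\label{i1}
L^{-2}\int\theta\tau\,dA=-[\theta(z)\bar u/u]+o(1).
\end{equation}
Using $\nu(\mathbb C)=0$ again, we also have
\begin{equation}\label{i2}
[\theta(z)]=-L^{-2}\int\theta\rho\,dA\ge-M .
\end{equation}

\emph{A variational inequality.} Write (\ref{pdf}) as $e^{-\beta H}$. Let $\Phi$ be an area preserving diffeomorphism which is the identity outside a compact subset of $D(x,2L)$, and let $\kappa_\Phi=\log|(\Phi(z)-\Phi(w))/u|$. Applying $\Phi$ to all the particles leaves the partition function unchanged. So Jensen's inequality gives $\E(H(\Phi X)-H(X))\ge0$.

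Let $\nu'$ be $\sum_j\delta_{z_j}-dA$ restricted to a disk about the origin containing $D(x,3L)$ and all the particles. Since $\Phi$ preserves the background,
$$
H(\Phi X)-H(X)=-\frac12\iint_{z\ne w}\kappa_\Phi(z,w)\,\nu'(dz)\nu'(dw).
$$
The measure $\nu'-\nu$ vanishes on $D(x,2L)$ and has constant potential there. It follows that $\nu'$ may be replaced by $\nu$ in this formula, and we conclude that $[\kappa_\Phi]\le0$.

Fix an area preserving diffeomorphism $\Phi_1$ equal to the identity outside the unit disk. Put
$$
\mu=\bar\partial\Phi_1/\partial\Phi_1,\qquad c_0=\int\log|\partial\Phi_1|\,dA,\qquad c_1=\int\mu\,dA .
$$
Here $|\mu|<1$ and $|\partial\Phi_1|^{-2}=1-|\mu|^2$, so $c_0\ge0$. Take $\Phi(z)=a+Re^{i\alpha}\Phi_1(\zeta)$, where $\zeta=e^{-i\alpha}(z-a)/R$. For $\gamma\in\mathbb R$, integrate $\kappa_\Phi$ against the positive measure
$$
R^{-2}\theta(a)\,dA(a)\,\big(1+\cos(2\alpha-\gamma)\big)\frac{d\alpha}{2\pi},\qquad0\le\alpha<2\pi .
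$$
For given $z,w$ only a set of $a$ of area $O(R^2)$ contributes, so the integrated kernel obeys the derivative bounds above. When $|u|\le2r$, on this set $\theta(a)=\theta(z)+O(R/L)$ and
$$
\kappa_\Phi=\log|\partial\Phi_1(\zeta)|+\log\big|1+e^{2i\alpha}\mu(\zeta)\bar u/u\big|+O(r/R).
$$
Change variables from $a$ to $\zeta$, and then integrate over $\alpha$. This shows that the integrated kernel differs from $\theta(z)\big(c_0+\frac12\re(e^{i\gamma}c_1\bar u/u)\big)$ by a negligible one, with constants depending on $\Phi_1$ but not on $\gamma$. Since $\gamma$ is arbitrary, $[\kappa_\Phi]\le0$ and (\ref{i2}) give
\begin{equation}\label{i3}
|c_1|\,\big|[\theta(z)\bar u/u]\big|\le2Mc_0+o(1).
\end{equation}

\emph{Choice of $\Phi_1$.} By (\ref{i1}) and (\ref{i3}), it remains to make $c_0/|c_1|$ arbitrarily small. Let $\Psi_t$ be the flow of a smooth divergence free field $v$, supported in the unit disk and equal to $\bar z$ for $|z|\le\frac34$. Then $\bar\partial\Psi_t/\partial\Psi_t=t\,\bar\partial v+O(t^2)$. Take
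$$
\Phi_1(z)=\Psi_t\big(ze^{i\vartheta(|z|)}\big),
$$
where $\vartheta$ is smooth, equals $\pi/2$ on $[0,\frac12]$, vanishes beyond $\frac12+t^3$, and has $|\vartheta'|\le Ct^{-3}$. The rotation reverses the sign of $\mu$ on $|z|\le\frac12$. Since $\int\bar\partial v\,dA=0$, we get $c_1=-t/2+O(t^2)$. On the other hand $c_0=O(t^2+t^3\log\frac1t)$. The ratio tends to zero with $t$.
\end{proof}

\subsection{The sharpest edge without overshoot}

Suppose that the conclusion of Theorem \ref{T1}(ii) fails for our $\beta$. By Lemma \ref{L1} there is then a sequence $N\to\infty$ along which $\rho(\sqrt N-y)$ converges locally uniformly to a profile $\rho^{\rm e}(y)\le1$. We will show that $\beta\le\pi$.

By (\ref{GK}) and (\ref{hold}), $K(x,x)\le2\rho(x)^{1/\beta}M^{1-1/\beta}$, so $\rho^{\rm e}>0$ everywhere. The function $\rho(z)e^{\beta|z|^2/2}=\langle\prod_j|z-y_j|^\beta\rangle$ is radial and has a subharmonic logarithm. That logarithm is therefore convex in $\log|z|$, with slope less than $\beta N$. Two consequences are
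\begin{equation}\label{conv}
\log\rho^{\rm e}(y)+\beta y^2\ \text{ is convex},\qquad\rho(z)\le Me^{-\beta(|z|-\sqrt N)^2/2}\quad(|z|\ge\sqrt N).
\end{equation}
The second allows us to divide (\ref{tau}) by $N$ and pass to the limit. Locally uniformly in $y$ and $y'$,
$$
\tau(\sqrt N-y+iy')\to\Big(\frac4\beta-1\Big)\rho^{\rm e}(y)-4W(y),\qquad W(y)=2\int_{-\infty}^y(y-t)\rho^{\rm e}(t)\,dt-y^2 .
$$
Apply Proposition \ref{P2} with $x=\sqrt N-4L$. It shows that a weighted average of this limit over $3L\le y\le5L$, with weight $O(1/L)$, tends to zero as $L\to\infty$.

Now $W''=2(\rho^{\rm e}-1)\le0$, so $W$ is concave. Its averages are bounded as $L\to\infty$. Hence $W$ increases to a finite limit and $W'\to0$. The latter says that
\begin{equation}\label{neut}
\int_{-\infty}^\infty\big(\rho^{\rm e}(y)-\chi_{y>0}\big)\,dy=0,
\end{equation}
and in particular the averages of $\rho^{\rm e}$ tend to $1$. It follows that
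\begin{equation}\label{dip2}
-2\int_{-\infty}^\infty y\big(\rho^{\rm e}(y)-\chi_{y>0}\big)\,dy=W(\infty)=\frac1\beta-\frac14,
\end{equation}
which is the sum rule (\ref{dip}).

On the other hand (\ref{conv}) limits how sharp the edge can be. Let $p=-\log\rho^{\rm e}\ge0$. Wherever $p'(y)$ exists we have $0\le p(y+t)\le p(y)+p'(y)t+\beta t^2$ for all $t$, and so $p'^2\le4\beta p$. Thus $\sqrt p$ is Lipschitz with constant $\sqrt\beta$. Compare with the profile
$$
\rho_*(y)=e^{-\beta(y_0-y)_+^2},\qquad y_0=\tfrac12\sqrt{\pi/\beta},
$$
which also satisfies (\ref{neut}). The function $\sqrt{p(y)}-\sqrt\beta\,(y_0-y)_+$ is nondecreasing for $y\le y_0$ and nonnegative for $y\ge y_0$. Since $\rho^{\rm e}-\rho_*$ has integral zero, there is then a point $y_1$ with $(y-y_1)(\rho^{\rm e}-\rho_*)\le0$ for all $y$. Integrating, and using (\ref{dip2}),
$$
\frac1\beta-\frac14\ \ge\ -2\int_{-\infty}^\infty y\big(\rho_*(y)-\chi_{y>0}\big)\,dy=\frac1\beta\Big(1-\frac\pi4\Big).
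$$
This is equivalent to $\beta\le\pi$, and completes the proof of Theorem \ref{T1}(ii).

\section{Absence of overshoot for $\beta\le2$}\label{S5}

\subsection{A correlation inequality}

Let $z_1,\dots,z_m$ be distinct points, $u\in\mathbb R^m$ and $2\le n\le m-2$. Give each $n$-element subset $S\subset\{1,\dots,m\}$ the weight $|\Delta(S)|^\beta\prod_{i\in S}e^{u_i}$, where $\Delta(S)$ is the product of differences of the points $z_i$, $i\in S$. Let $n_i$ be the indicator of $i\in S$, and let $Z_{ab}$ be the total weight of the subsets with $n_1=a$ and $n_2=b$.

\begin{proposition}\label{P3}
For $0<\beta\le2$ we have $Z_{11}Z_{00}\le Z_{10}Z_{01}$.
\end{proposition}

\begin{proof}
Let $\mathcal R=\log\big(Z_{11}Z_{00}/(Z_{10}Z_{01})\big)$. At $\beta=2$ the subset is determinantal with a Hermitian kernel, so $n_1$ and $n_2$ are negatively correlated and $\mathcal R\le0$. If $S$ contains both $1$ and $2$, and $T$ contains neither, Lagrange interpolation gives
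$$
\Delta(S)\Delta(T)=\sum_{t\in T\setminus S}\pm\Delta(S-1+t)\,\Delta(T-t+1).
$$
Hence for $\beta\le2$, $\mathcal R$ is bounded above by a constant depending only on $m$.

Fix $\beta_1\in(0,2)$. In this proof constants depend only on $m$ and $\beta_1$. Put $t_{ij}=\log|z_i-z_j|$ and
$$
P=\sum_i\sqrt{1+u_i^2}+\sum_{i<j}\sqrt{1+t_{ij}^2},\qquad
\mathcal R_\delta=\mathcal R-\delta'P-\sqrt\delta\,(2-\beta),\qquad\delta'=\delta e^{C_1(2-\beta)} .
$$
The constant $C_1$ is chosen below, and then $\delta>0$ is taken small. The sublevel sets of $P$ are compact up to translation of the points. So $\mathcal R_\delta$ attains its maximum over $u$, the points, and $\beta\in[\beta_1,2]$. Suppose that it does so with $\beta<2$.

Let $\E_{ab}$ be the average conditional on $n_1=a$, $n_2=b$, and let $B_{ij}=(\E_{11}+\E_{00}-\E_{10}-\E_{01})(n_in_j)$. Then
$$
\frac{\partial\mathcal R}{\partial u_i}=B_{ii},\qquad\frac{\partial\mathcal R}{\partial z_i}=\frac\beta2\sum_{j\ne i}\frac{B_{ij}}{z_i-z_j},\qquad\frac{\partial\mathcal R}{\partial\beta}=\sum_{i<j}B_{ij}t_{ij}.
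$$
At the maximum $|B_{ii}|\le\delta'$. Define vectors $p,p'$ by $p_i=(\E_{10}-\E_{00})n_i$ and $p'_i=(\E_{01}-\E_{00})n_i$. The Hessian of $\mathcal R$ in $u$ is a signed sum of four covariance matrices, and equals $B-pp'^T-p'p^T+O(\delta')$. At the maximum it is at most $\delta'\mathbb I$.

Let $B'$ be the symmetric matrix with zero diagonal and $B'_{ij}=B_{ij}-(\delta'/\beta)\,t_{ij}(1+t_{ij}^2)^{-1/2}$ for $i\ne j$. The conditions for a maximum give
\begin{equation}\label{crit}
\sum_{j\ne i}\frac{B'_{ij}}{z_i-z_j}=0\quad(1\le i\le m),\qquad B'\le pp'^T+p'p^T+C\delta'\,\mathbb I .
\end{equation}
The first of these have the form of the scattering equations (see e.g.\ \cite{CHY14}). As is familiar in that setting, they say that the vector $v_i=(\zeta-z_i)^{-1}$ satisfies $v^TB'v=0$ for all $\zeta$, by partial fractions. Letting $\zeta\to\infty$ shows that $\sum_{i,j}B'_{ij}=0$. For given $\zeta$, choose $\alpha$ so that $w=\re(e^{i\alpha}v)$ is orthogonal to $p$. Then by (\ref{crit}),
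\begin{equation}\label{bz}
b(\zeta):=\bar v^TB'v=2w^TB'w\le C\delta'\sum_i|\zeta-z_i|^{-2}.
\end{equation}
For $i\ne j$ we have $\int_{|\zeta|<R}v_i\bar v_j\,dA=2\log R-2t_{ij}+o(1)$ as $R\to\infty$. Therefore $\int b\,dA=-4\sum_{i<j}B'_{ij}t_{ij}$.

Let $d_-$ and $d_+$ be the smallest and largest of the distances $|z_i-z_j|$. On $D(z_i,\delta'd_-/2)$ we have $|b|\le C/(d_-|\zeta-z_i|)$, and outside $D(z_1,2d_+/\delta')$ we have $|b|\le Cd_+|\zeta-z_1|^{-3}$. These regions contribute $O(\delta')$ to $\int b\,dA$. Using (\ref{bz}) elsewhere, we obtain
$$
\frac{\partial\mathcal R}{\partial\beta}\ge-C_2\,\delta'\Big(P+\log\frac1{\delta'}\Big),
$$
with $C_2$ independent of $C_1$. Take $C_1=C_2$. For small $\delta$ it follows that $\partial\mathcal R_\delta/\partial\beta\ge\sqrt\delta-C_2\delta'\log\frac1{\delta'}>0$, which contradicts maximality. So the maximum occurs at $\beta=2$, and $\mathcal R_\delta\le0$ everywhere. Now let $\delta\to0$, and recall that $\beta_1$ was arbitrary.
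\end{proof}

\subsection{Comparison with the plasma on the sphere}

For a measure $\mu$ let $Z_N[\mu]=\frac1{N!}\int|\Delta|^\beta d\mu^{\otimes N}$ and $\mu_x(dz)=|z-x|^\beta\mu(dz)$. In Proposition \ref{P3} take $n=N+1$ and $z_1=x$, divide by $|z_2|^{\beta N}$, and let $z_2\to\infty$. This gives
\begin{equation}\label{mono}
\frac{Z_{N-1}[\mu_x]}{Z_N[\mu]}\le\frac{Z_N[\mu_x]}{Z_{N+1}[\mu]}
\end{equation}
for $\mu=\sum_{i\ge3}e^{u_i}\delta_{z_i}$. By weak approximation on compact sets, followed by monotone convergence, (\ref{mono}) holds for every $\mu$ for which the four integrals are finite and nonzero. Its LHS is the density at $x$, with respect to $\mu$, of the $N$-particle system. Thus for a fixed weight the density is nondecreasing in $N$.

Now let $n\ge N$ and $\mu=(1+|z|^2/n)^{-\beta(n-1)/2-2}\,dA$. With $n$ particles this system is the stereographic image of the plasma on the sphere (cf.\ \cite[\S2.2]{Fo16}). By rotation invariance its density with respect to $dA$ is $(1+|x|^2/n)^{-2}\le1$. By (\ref{mono}), the system of $N$ particles with the same weight also has density at most $1$. As $n\to\infty$ with $N$ fixed, the weight tends to $e^{-\beta|z|^2/2}$, and dominated convergence gives $\rho_{N,\beta}(x)\le1$. This proves Theorem \ref{T1}(i).

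\end{document}
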